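# A short proof of the maximal deviation theorem for sparse longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Liu and Zhou obtained a Gumbel limit for the maximal deviation of a kernel sum of sparse longitudinal data. In their setting the subjects are independent, the visit times are i.i.d., and the dependence within a subject is arbitrary. We give a short proof under their hypotheses on the kernel, the design, the bandwidth and the moments. The subjects are replaced, one at a time, by scaled copies of a single stationary Gaussian process. The classical limit theorem for the maximum of that process is the only non-elementary input. The sparsity condition relaxes to $mh\log^2n\to0$, where $n$ is the number of subjects, $m$ the largest number of visits and $h$ the bandwidth. We also derive the companion limit for local linear estimators of varying coefficients. An example shows that its published bias condition is insufficient, and we prove it under a corrected one.

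*Keywords:* Lindeberg's method; local linear estimation; maximal deviation; simultaneous confidence band; sparse longitudinal data

## 1. Introduction

In many longitudinal studies each subject is seen only a few times, on a schedule of its own. A curve can then be estimated only by pooling the subjects. A standard example is the coefficient function in the model

$$Y(t)=X(t)^\top\beta(t)+\varepsilon(t),\qquad \mathsf E\{X(t)\varepsilon(t)\}=0, \tag{1.1}$$

where $X(t)\in\mathbb R^p$. Questions about the shape of $\beta$ call for a simultaneous confidence band (SCB), and the width of such a band is governed by the maximum of a kernel sum over an interval.

Three features make this maximum hard to study. The standardized sum is not tight as the bandwidth shrinks. The errors may have few moments. Finally, distant windows share subjects, so they are dependent. Cao, Liu and Zhou [4] showed that the Gumbel limit found by Bickel and Rosenblatt [2] for independent data nevertheless persists. Their proof, the only one we know, builds on Liu and Wu [10]. It truncates the data, forms large and small blocks, and chains with Bernstein's inequality. It then applies inclusion–exclusion, treats each term by Zaitsev's Gaussian approximation [13], and compares perturbed Gaussian densities.

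In this paper a single comparison replaces all of these steps. The $i$th subject, who has $m_i$ of the $N$ observations, is exchanged for $(m_i/N)^{1/2}$ times a copy of the limiting stationary Gaussian process. Sparsity makes the two covariances nearly equal, and it makes both processes uniformly small. One second-order expansion shows that these two facts suffice. Apart from textbook probability, we quote only the Gumbel limit for one fixed stationary Gaussian process [2, 11]. That result involves no sampling, and it is the source of the centering constants in [4] as well.

The method has a long history. The exchange is Lindeberg's [9]. Chatterjee [6] combined it with the smooth maximum $\log\sum_ke^{x_k}$ and split the remainder according to the size of the summand; see also Carmona and Hu [5]. Keeping the weights of the smooth maximum inside the remainder is an idea of Chernozhukov, Chetverikov and Kato [7]. The same authors treated kernel sums of i.i.d. observations in [8], assuming a continuous kernel and four moments. Bastian [1] recently used Lindeberg's exchange for bands for curves observed on a dense grid. There the cubic remainder is bounded in the supremum norm, which in our setting would cost $N(Nh)^{-3/2}$ and exclude small bandwidths. Our comparison lemma is a simple variant of these arguments. It is stated for characteristic functions and allows unequal covariances, so that no smoothed indicator, anti-concentration inequality or separate Gaussian comparison is needed.

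Section 2 states the results, and Section 3 contains concluding remarks. The proofs are in the Appendix.

## 2. Theory and methods

Subject $i\le n$ is observed at times $t_{ij}$, $1\le j\le m_i$. The counts $m_i\ge1$ are nonrandom and may depend on $n$. Put $N=\sum_im_i$ and $m=\max_im_i$, and let $h$ be the bandwidth. Fix $l<u$ and a compact interval $J$ containing $[l,u]$ in its interior. All processes are jointly measurable. Let $\gamma_1,\dots,\gamma_n$ be i.i.d. centered processes. The assumptions are as follows.

- **(A1)** $mh\log^2n\to0$.
- **(A2)** The $t_{ij}$ are i.i.d. and independent of the subjects' processes. Their density $f$ is bounded, and it is positive and Lipschitz on $J$.
- **(A3)** $n^{-\delta_1}=O(h)$ and $h=O(n^{-\delta_2})$ for some $0<\delta_2\le\delta_1<1$.
- **(A4)** The kernel $K$ is an even probability density, Lipschitz on $[-A,A]$ and zero elsewhere. It may jump at $\pm A$.
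- **(A5)** $\sigma^2(t)=\mathsf E\gamma_1^2(t)$ is positive and Lipschitz on $J$.
- **(A6)** $\sup_t\mathsf E|\gamma_1(t)|^q<\infty$ for some $q>2/(1-\delta_1)$.

Define

$$\lambda_K=\int K^2,\qquad K_1=\frac{K^2(-A)+K^2(A)}{2\lambda_K},\qquad K_2=\frac1{2\lambda_K}\int_{-A}^A(K')^2 .$$

With $T=(u-l)/h$, let $b_n=(2\log T)^{1/2}$ and

$$d_n=\begin{cases}b_n+b_n^{-1}\{\log(K_1/\sqrt\pi)+\tfrac12\log\log T\},&K_1>0,\\[2pt] b_n+b_n^{-1}\log\{\sqrt{K_2}/(\sqrt2\,\pi)\},&K_1=0.\end{cases}$$

Write $\Lambda$ for the law with distribution function $\exp(-2e^{-z})$, and $\Rightarrow$ for convergence in distribution.

**Theorem 1.** *Assume* (A1)–(A6), *and let*

$$M_n(t)=\frac1{\sqrt{\lambda_KNh\,\sigma^2(t)f(t)}}\sum_{i=1}^n\sum_{j=1}^{m_i}\gamma_i(t_{ij})K\Big(\frac{t_{ij}-t}h\Big).$$

*Then, as $n\to\infty$,*

$$b_n\Big(\sup_{l\le t\le u}|M_n(t)|-d_n\Big)\Rightarrow\Lambda. \tag{2.1}$$

This contains Theorem 1 of [4]. There $f$ and $\sigma^2$ are Lipschitz on the whole line, and the even kernel has a derivative bounded above, hence bounded. The sparsity condition there is $m\le C\min\{(nh)^{\delta/2},h^{-\delta}\}$ for some $0<\delta<1$, which implies (A1) by (A3). Condition (A1) is the kernel analogue of the sparse regime found by Cai and Hu [3] for splines.

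Avoiding truncation also matters when $m$ grows. The truncation step of [4, Lemma 2] uses $nm^q(nh)^{-q/2}\to0$. For the admissible choice $h=n^{-1/4}$, $q=3$ and $m\asymp n^{1/8}$, this quantity is of order $n^{1/4}$. Our proof needs no such relation.

We turn to model (1.1), with i.i.d. processes $(X_i,\varepsilon_i)$. Write $X_{ij}=X_i(t_{ij})$, and define $Y_{ij}$ and $\varepsilon_{ij}$ likewise. The local linear estimator $\hat\beta(t)$ is the component $\beta_0$ of the minimizer of

$$\sum_{i,j}\big\{Y_{ij}-X_{ij}^\top\beta_0-(t_{ij}-t)X_{ij}^\top\beta_1\big\}^2K\Big(\frac{t_{ij}-t}h\Big).$$

Let $\bar\beta(t)$ be the same fit to the noiseless responses $X_{ij}^\top\beta(t_{ij})$, so that $\bar\beta-\beta$ is the smoothing bias. Two more conditions are needed.

- **(A7)** The function $\beta$ is twice continuously differentiable on $J$. The function $a:[l,u]\to\mathbb R^p\setminus\{0\}$ is Lipschitz.
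- **(A8)** The matrices $\Sigma(t)=\mathsf E\{X_1(t)X_1(t)^\top\}$ and $\Xi(t)=\mathsf{Cov}\{X_1(t)\varepsilon_1(t)\}$ are positive definite and Lipschitz on $J$.

These are imposed on $J$ because the fits at $l$ and $u$ use data from outside $[l,u]$. Let $\omega$ be the modulus of continuity of $\beta''$ on $J$, let $\mu_k=\int x^kK(x)\,dx$, and set

$$s_n^2(t)=\frac{\lambda_K\,(a^\top\Sigma^{-1}\Xi\,\Sigma^{-1}a)(t)}{Nh\,f(t)},\qquad 
\Delta_n=\sup_{l\le t\le u}\frac{\big|a(t)^\top\{\hat\beta(t)-\beta(t)-\frac12\mu_2h^2\beta''(t)\}\big|}{s_n(t)} .$$

**Theorem 2.** *Assume* (A1)–(A4), (A7) *and* (A8). *Assume also that $\sup_t\mathsf E\{|X_1(t)|^{2q}+|\varepsilon_1(t)|^{2q}\}<\infty$ for some $q>2/(1-\delta_1)$. Then*

$$b_n\Big(\sup_{l\le t\le u}\frac{|a(t)^\top\{\hat\beta(t)-\bar\beta(t)\}|}{s_n(t)}-d_n\Big)\Rightarrow\Lambda. \tag{2.2}$$

*If in addition*

$$Nh^5\{h+\omega(h)\}^2\log n\to0, \tag{2.3}$$

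*then $b_n(\Delta_n-d_n)\Rightarrow\Lambda$.*

Condition (2.3) holds if $Nh^5\log n=O(1)$. It also holds if $\beta''$ is Lipschitz and $Nh^7\log n\to0$. When $Nh^5\log n\to0$ the term in $\beta''$ is negligible, and the SCB

$$a(t)^\top\hat\beta(t)\pm(d_n+z/b_n)\,s_n(t),\qquad l\le t\le u,$$

has limiting coverage $\exp(-2e^{-z})$.

Theorem 2 of [4] asserts the limit for $\Delta_n$ with $Nh^7\sqrt{\log h^{-1}}\to0$ in place of (2.3). Two continuous derivatives do not suffice for that assertion. A counterexample is given at the end of the Appendix.

## 3. Concluding remarks

Sparsity does two things in the proof. Boundedness of $mh$ keeps the contribution of each subject uniformly small. The full strength of (A1) is used only to discard the covariance between different visits of one subject. We do not claim that the power of the logarithm in (A1) is optimal.

## Appendix: Proofs of theorems

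Constants $C$ and the constants in $O(\cdot)$ do not depend on $n$, $i$ or the time arguments. We take $n$ so large that $mh\le1$ and $h\ge1/n$; then $n\le N\le n^2$. The symbol $\|\cdot\|$ denotes the supremum norm of a function on $[l,u]$, or of a vector.

One setting serves both theorems. Let $U_1,\dots,U_n$ be i.i.d. vector-valued processes, independent of the times, with $\sup_t\mathsf E|U_1(t)|^q<\infty$ for some $q>2/(1-\delta_1)$. Put $U_{ij}=U_i(t_{ij})$ and $\Xi(t)=\mathsf E\{U_1(t)U_1(t)^\top\}$. Let $w$ be a Lipschitz vector function on $[l,u]$, and let $L$ be Lipschitz on $[-A,A]$ and zero elsewhere. Define

$$\xi_i(t)=\frac1{\sqrt{Nh}}\sum_{j=1}^{m_i}w(t)^\top U_{ij}\,L\Big(\frac{t_{ij}-t}h\Big),\qquad Z=\sum_{i=1}^n\xi_i .$$

By (A3) and $N\ge n$,

$$N(Nh)^{-q/2}\le Cn^{-c},\qquad c=q(1-\delta_1)/2-1>0. \tag{A.1}$$

Divide $[l,u]$ into $n^5$ equal closed cells, and let $\mathcal T$ be the set of their endpoints. For a function $g$, let $g^\circ$ be the vector with coordinates $g(t)$ and $-g(t)$, $t\in\mathcal T$. Its dimension is $D=2(n^5+1)$.

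The first lemma collects what we need to know about the data.

**Lemma 1.** *Under* (A1)–(A3) *the following hold.*

(a) $\mathsf E\|\xi_i\|^q\le Cm_i(Nh)^{-q/2}$.

(b) *For $s,t\in[l,u]$,*

$$\mathsf E\,\xi_i(s)\xi_i(t)=\frac{m_i}N\Big\{\frac1h\int f(x)\,w(s)^\top\Xi(x)w(t)\,L\Big(\frac{x-s}h\Big)L\Big(\frac{x-t}h\Big)dx+O(mh)\Big\}.$$

(c) *With probability tending to one, every $t\in[l,u]$ satisfies $|Z(t)-Z(t')|\le1/n$ for an endpoint $t'$ of its cell.*

**Proof.** (a) Let $\nu_{ij}$ be the number of visits of subject $i$ within $2Ah$ of $t_{ij}$. If visit $j$ contributes to $\xi_i(t)$, then at most $\nu_{ij}$ visits do. Hölder's inequality therefore gives

$$\|\xi_i\|^q\le C(Nh)^{-q/2}\sum_j\nu_{ij}^{\,q-1}|U_{ij}|^q .$$

Given all the times, $|U_{ij}|^q$ has mean at most $C$. Given $t_{ij}$, the variable $\nu_{ij}-1$ is binomial with mean at most $Cmh\le C$, so $\mathsf Ee^{\nu_{ij}}\le C$. Taking expectations proves (a).

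(b) Expand the product. The $m_i$ diagonal terms give the integral. Each of the fewer than $m_i^2$ other terms involves two independent times, each confined to a window of length $2Ah$. By conditioning on the times, such a term has mean $O(h^2)/(Nh)$.

(c) Call $(i,j)$ active at $t$ if $|t_{ij}-t|\le Ah$. The active set changes only at the $2N$ points $t_{ij}\pm Ah$. Since $f$ is bounded, the probability that some cell contains two of these points is $O(N^2n^{-5})=O(1/n)$. Off this event, each $t$ has the same active set as one endpoint $t'$ of its cell. The Lipschitz bounds on $w$ and $L$ then give

$$|Z(t)-Z(t')|\le Cn^{-5}h^{-1}\sum_{i,j}|U_{ij}| .$$

The right side does not depend on $t$ and has mean $O(n^{-2})$. □

### A.1. Proof of Theorem 1

For $x,v\in\mathbb R^D$ put

$$F(x)=\log\sum_ke^{x_k},\qquad \langle v\rangle_x=\sum_ke^{x_k-F(x)}v_k .$$

Thus $\langle\cdot\rangle_x$ is an average with respect to probability weights. With functions of $v$ taken coordinatewise,

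$$0\le F(x)-\max_kx_k\le\log D,\qquad F(x+v)=F(x)+\log\langle e^v\rangle_x. \tag{A.2}$$

**Lemma 2.** *Let $V_1,\dots,V_n,W_1,\dots,W_n$ be independent centered vectors in $\mathbb R^D$ with finite moments of order $q\ge2$. Put*

$$Q_1=\sum_i\max_{k,k'}|\mathsf EV_{ik}V_{ik'}-\mathsf EW_{ik}W_{ik'}|,$$

$$Q_2=\sum_i\max_k\mathsf E(V_{ik}^2+W_{ik}^2),\qquad Q_3=\sum_i\mathsf E(\|V_i\|^q+\|W_i\|^q).$$

*If $\tau$ is purely imaginary, $|\tau|\le1$ and $0<\eta\le1$, then, with an absolute constant $C$,*

$$\big|\mathsf Ee^{\tau F(\sum_iV_i)}-\mathsf Ee^{\tau F(\sum_iW_i)}\big|\le C\big(|\tau|Q_1+\eta Q_2+\eta^{-q}Q_3\big).$$

**Proof.** Fix $x$ and drop it from the brackets. By (A.2), $e^{\tau F(x+v)}=e^{\tau F(x)}\langle e^v\rangle^\tau$, and both factors have modulus one. We claim that

$$\langle e^v\rangle^\tau=1+\tau\langle v\rangle+\frac\tau2\langle v^2\rangle+\frac{\tau(\tau-1)}2\langle v\rangle^2+O\big(\eta\langle v^2\rangle+\eta^{-q}\|v\|^q\big). \tag{A.3}$$

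If $\|v\|>\eta$, the left side and the four explicit terms each have modulus at most $(\|v\|/\eta)^q$, so (A.3) holds. If $\|v\|\le\eta$, put $y=\langle e^v\rangle-1\in[e^{-1}-1,\,e-1]$. Since $\langle v\rangle^2\le\langle v^2\rangle\le\eta^2$,

$$y=\langle v\rangle+\tfrac12\langle v^2\rangle+O(\eta\langle v^2\rangle),\qquad y^2=\langle v\rangle^2+O(\eta\langle v^2\rangle),\qquad |y|^3=O(\eta\langle v^2\rangle).$$

Substituting in $(1+y)^\tau=1+\tau y+\frac12\tau(\tau-1)y^2+O(|y|^3)$ proves (A.3).

Now condition on $x=\sum_{j<i}V_j+\sum_{j>i}W_j$, which is independent of $V_i$ and $W_i$. Apply (A.3) to $v=V_i$ and to $v=W_i$. The linear terms have mean zero. The means of the quadratic terms are averages of covariances, with the same weights for both vectors. Hence

$$\big|\mathsf Ee^{\tau F(x+V_i)}-\mathsf Ee^{\tau F(x+W_i)}\big|$$

is at most the $i$th summand of the asserted bound. The differences telescope when summed over $i$. □

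The result that we quote is the following. The one-sided limit is due to Pickands [11]. The two-sided form is Theorem A1 of [2] with its corollary, and it is restated, up to a change of time scale, in [12, Theorem A(iv)].

**Proposition 1.** *Let $G$ be a continuous centered stationary Gaussian process. Suppose that its covariance $r$ has compact support and that $r(s)=1-C_0|s|^\alpha+o(|s|^\alpha)$ as $s\to0$, where $C_0>0$ and $\alpha\in\{1,2\}$. Put $H_1=1$, $H_2=\pi^{-1/2}$ and $b=(2\log T)^{1/2}$. Then, as $T\to\infty$,*

$$b\Big(\sup_{0\le s\le T}|G(s)|-b\Big)-\log\frac{C_0^{1/\alpha}H_\alpha\,b^{2/\alpha-1}}{\sqrt{2\pi}}\Rightarrow\Lambda .$$

We prove Theorem 1 in vector form, which takes no extra work. Assume (A1)–(A4) and

$$L=K,\qquad \mathsf EU_1\equiv0,\qquad \Xi\text{ is Lipschitz on }J,\qquad \lambda_Kf\,w^\top\Xi w\equiv1\text{ on }[l,u]. \tag{A.4}$$

We show that

$$b_n(\|Z\|-d_n)\Rightarrow\Lambda. \tag{A.5}$$

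Theorem 1 is the case $U_i=\gamma_i$, $w=(\lambda_K\sigma^2f)^{-1/2}$.

*Step 1: the Gaussian process.* Let $B$ be a two-sided Brownian motion, and define $G$ by

$$\sqrt{\lambda_K}\,G(s)=\int K(x-s)\,dB(x)=K(A)B(s+A)-K(-A)B(s-A)-\int_{-A}^AK'(x)B(s+x)\,dx .$$

The first expression shows that $G$ is stationary, with covariance $r(s)=\lambda_K^{-1}\int K(x)K(x+s)\,dx$. The second shows that $G$ is continuous. By Minkowski's inequality and Brownian scaling, it also gives

$$\mathsf E\sup_{0\le s\le\epsilon}|G(s)-G(0)|^k\le C_k\,\epsilon^{k/2},\qquad k\ge1,\ \epsilon>0. \tag{A.6}$$

We have $1-r(s)=(2\lambda_K)^{-1}\int\{K(x+s)-K(x)\}^2dx$. The two intervals of length $|s|$ on which exactly one of $x$ and $x+s$ lies in $[-A,A]$ contribute $K_1|s|+O(s^2)$. The rest contributes $O(s^2)$. If $K_1=0$, then $K$ is Lipschitz on $\mathbb R$, and dominated convergence gives $1-r(s)\sim K_2s^2$ with $K_2>0$. Proposition 1 thus applies with $(\alpha,C_0)=(1,K_1)$ or $(2,K_2)$.

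Take copies $G_1,\dots,G_n$ of $G$, independent of each other and of the data, and put

$$\zeta_i(t)=(m_i/N)^{1/2}G_i(t/h),\qquad \tilde Z=\sum_i\zeta_i .$$

Then $\tilde Z$ has the law of $G(\cdot/h)$. By Proposition 1,

$$b_n(\|\tilde Z\|-d_n)\Rightarrow\Lambda. \tag{A.7}$$

*Step 2: the moments.* Under (A.4), $f(x)w(s)^\top\Xi(x)w(t)=\lambda_K^{-1}+O(h)$ wherever the integrand in Lemma 1(b) is nonzero. Hence

$$\mathsf E\,\xi_i(s)\xi_i(t)=\frac{m_i}N\Big\{r\Big(\frac{s-t}h\Big)+O(mh)\Big\},\qquad \mathsf E\,\zeta_i(s)\zeta_i(t)=\frac{m_i}N\,r\Big(\frac{s-t}h\Big). \tag{A.8}$$

Cover $[l/h,u/h]$ by $O(1/h)$ unit intervals. Then (A.6) and $m_ih\le1$ give

$$\mathsf E\|\zeta_i\|^q\le C(m_i/N)^{q/2}h^{-1}\le Cm_i(Nh)^{-q/2}.$$

With Lemma 1(a) and (A.1), this yields

$$\sum_i\mathsf E(\|\xi_i\|^q+\|\zeta_i\|^q)\le Cn^{-c}. \tag{A.9}$$

*Step 3: the exchange.* Let $\rho=mh\log^2n+1/\log n$, which tends to zero, and let $\kappa=\rho^{-1/2}\log^{3/2}n$. Since $b_n\asymp\sqrt{\log n}$,

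$$\kappa\le\log^2n,\qquad \frac{b_n\log D}\kappa\to0,\qquad b_n\kappa\,mh\to0. \tag{A.10}$$

By Lemma 1(c), $\|Z\|=\max_{\mathcal T}|Z|+O_{\mathsf P}(1/n)$. By (A.6), the fourth moments of the oscillations of $\tilde Z$ over the cells sum to at most $Cn^5(n^{-5}/h)^2\le Cn^{-3}$. So $\|\tilde Z\|=\max_{\mathcal T}|\tilde Z|+O_{\mathsf P}(n^{-3/4})$. Now (A.2) and (A.10) give

$$b_n\|Z\|=\frac{b_n}\kappa F(\kappa Z^\circ)+o_{\mathsf P}(1),\qquad b_n\|\tilde Z\|=\frac{b_n}\kappa F(\kappa\tilde Z^\circ)+o_{\mathsf P}(1).$$

Fix a purely imaginary $\theta$. Apply Lemma 2 with

$$V_i=\kappa\xi_i^\circ,\qquad W_i=\kappa\zeta_i^\circ,\qquad \tau=\theta b_n/\kappa\to0,\qquad \eta=n^{-c/(2q)}.$$

By (A.8) and (A.9), $Q_1\le C\kappa^2mh$, $Q_2\le C\kappa^2$ and $Q_3\le C\kappa^qn^{-c}$. Therefore

$$\big|\mathsf Ee^{\theta b_n\|Z\|}-\mathsf Ee^{\theta b_n\|\tilde Z\|}\big|\le C\big(|\theta|\,b_n\kappa\,mh+\kappa^2n^{-c/(2q)}+\kappa^qn^{-c/2}\big)+o(1),$$

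which tends to zero by (A.10). Multiply the difference by $e^{-\theta b_nd_n}$, which has modulus one. Then (A.7) and Lévy's continuity theorem give (A.5). □

### A.2. Proof of Theorem 2

We need a uniform bound for kernel averages, and (A.2) supplies it. Put $e_n=\log n/\sqrt{Nh}$ and $x_{ij}=(t_{ij}-t)/h$. From here on, all stochastic orders are uniform in $t\in[l,u]$.

**Lemma 3.** *In the setting of Lemma 1, let $U_1$ be scalar, with a mean function $g$ that is Lipschitz on $J$. Then*

$$\frac1{Nh}\sum_{i,j}U_{ij}L(x_{ij})=f(t)g(t)\int L+O_{\mathsf P}(e_n+h).$$

*If $g\equiv0$, the error is $O_{\mathsf P}(e_n)$.*

**Proof.** Take $w\equiv1$. For all $x$ and $v$,

$$F(x+v)-F(x)=\log\langle e^v\rangle_x\le\langle v\rangle_x+\langle v^2\rangle_x+2\|v\|^q .$$

For $\|v\|\le1$ this follows from $e^y\le1+y+y^2$ on $[-1,1]$. For $\|v\|>1$ it follows from $\log\langle e^v\rangle_x\le\|v\|\le\langle v\rangle_x+2\|v\|$.

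Start from $x=0$ and add the independent centered vectors $(\xi_i-\mathsf E\xi_i)^\circ$ one at a time. Lemma 1(a), Lemma 1(b) and (A.1) give

$$\mathsf E\max_{\mathcal T}|Z-\mathsf EZ|\le\log D+\sum_i\sup_t\mathsf E\xi_i^2(t)+C\sum_i\mathsf E\|\xi_i\|^q=O(\log n).$$

Moreover,

$$(Nh)^{-1/2}\,\mathsf EZ(t)=\int(fg)(t+hx)L(x)\,dx=f(t)g(t)\int L+O(h),$$

and this mean vanishes if $g\equiv0$. The claim follows on $\mathcal T$. Lemma 1(c) and the Lipschitz continuity of $fg$ extend it to $[l,u]$. □

Define

$$S_k=\frac1{Nh}\sum_{i,j}X_{ij}X_{ij}^\top x_{ij}^kK(x_{ij}),\qquad R_k=\frac1{Nh}\sum_{i,j}X_{ij}\varepsilon_{ij}\,x_{ij}^kK(x_{ij}).$$

By the Cauchy–Schwarz inequality, the entries of $X_1X_1^\top$ and $X_1\varepsilon_1$ have bounded $q$th moments. Lemma 3, applied to each entry, gives

$$S_k=\mu_kf\Sigma+O_{\mathsf P}(e_n+h),\qquad R_k=O_{\mathsf P}(e_n),\qquad 0\le k\le3 .$$

Here $\mu_0=1$, $\mu_1=\mu_3=0$ and $\mu_2>0$. So, with probability tending to one, the following inverse exists for all $t\in[l,u]$, and

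$$P:=\begin{pmatrix}I_p&0\end{pmatrix}\begin{pmatrix}S_0&S_1\\S_1&S_2\end{pmatrix}^{-1}=\begin{pmatrix}(f\Sigma)^{-1}&0\end{pmatrix}+O_{\mathsf P}(e_n+h). \tag{A.11}$$

The normal equations give

$$\hat\beta-\bar\beta=P\begin{pmatrix}R_0\\R_1\end{pmatrix}=(f\Sigma)^{-1}R_0+O_{\mathsf P}\{e_n(e_n+h)\}.$$

Since $b_n/s_n=O(\sqrt{Nh\log n})$, the remainder contributes $O_{\mathsf P}\{(e_n+h)\log^{3/2}n\}=o_{\mathsf P}(1)$ to (2.2). The main term $a^\top(f\Sigma)^{-1}R_0/s_n$ equals $Z$ for

$$L=K,\qquad U_i=X_i\varepsilon_i,\qquad w=\frac{\Sigma^{-1}a}{(\lambda_Kf\,a^\top\Sigma^{-1}\Xi\,\Sigma^{-1}a)^{1/2}} .$$

This $w$ is Lipschitz and (A.4) holds. Hence (A.5) proves (2.2).

It remains to expand the bias. For $|x_{ij}|\le A$, Taylor's formula gives

$$\beta(t_{ij})=\beta(t)+hx_{ij}\beta'(t)+\tfrac12h^2x_{ij}^2\beta''(t)+O\{h^2\omega(h)\}.$$

The local linear fit reproduces the first two terms. Also, $(Nh)^{-1}\sum_{i,j}|X_{ij}|^2K(x_{ij})=\operatorname{tr}S_0=O_{\mathsf P}(1)$. Therefore

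$$\bar\beta-\beta=\frac{h^2}2P\begin{pmatrix}S_2\\S_3\end{pmatrix}\beta''+O_{\mathsf P}\{h^2\omega(h)\}=\frac{\mu_2h^2}2\beta''+O_{\mathsf P}\big[h^2\{e_n+h+\omega(h)\}\big].$$

After multiplication by $b_n/s_n$, the last remainder is

$$O_{\mathsf P}\Big[h^2\log^{3/2}n+\sqrt{Nh^5\log n}\,\{h+\omega(h)\}\Big].$$

This is $o_{\mathsf P}(1)$ under (2.3), so the limit for $\Delta_n$ follows from (2.2). □

**Example.** Condition (2.3) cannot be replaced by $Nh^7\sqrt{\log h^{-1}}\to0$. Take $p=1$, $m_i=1$, $X_i\equiv a\equiv1$ and $[l,u]=[-1,1]$. Let the times be standard normal, and let each $\varepsilon_i$ be a standard normal variable that is constant in $t$. Set

$$\beta(t)=|t|^{5/2},\qquad h=n^{-2/13}.$$

Then $Nh^7=n^{-1/13}$, and every hypothesis of [4, Theorem 2] holds. Apply Lemma 3 with $U_i\equiv1$ and $L(x)=x^k|x|^{5/2}K(x)$ for $k=0,1$. Together with (A.11), this gives

$$\bar\beta(0)=h^{5/2}\Big\{\int|x|^{5/2}K(x)\,dx+o_{\mathsf P}(1)\Big\},$$

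whereas $\beta(0)=\beta''(0)=0$. By (2.2), $\{\hat\beta(0)-\bar\beta(0)\}/s_n(0)=O_{\mathsf P}(\sqrt{\log n})$. Since $h^{5/2}/s_n(0)\asymp(nh^6)^{1/2}=n^{1/26}$, it follows that $b_n(\Delta_n-d_n)\to\infty$ in probability.
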